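# The Second-Order Cost of an Unknown Error Law in Estimating a Smoothed Regression Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimally weighted quantile estimators of a regression derivative approach the Fisher information bound, but their weights depend on the unknown error density. To first order this ignorance is known to cost nothing. We determine its second-order cost, over all estimators. The setting is homoscedastic regression with a known design law. The regression function is close to a piecewise polynomial with cell width $h$, and the target is the derivative of its local polynomial projection. We reduce this problem, in both directions, to estimating the score divided by the Fisher information. Every derivative estimator yields an estimator of this function whose risk is at most its relative excess over the information bound, plus $O((nh)^{-1})$. Conversely, suppose that the score is $\gamma$-Hölder, some fractional moment is bounded, and $h$ is not too small. Then every estimator of this function based on $(1-\eta)n$ errors yields a derivative estimator whose excess is at most $1+\eta$ times its risk, plus $O((nh)^{-\gamma})$. Both statements hold density by density, and hence for every subclass of densities. For shrinking Sobolev neighborhoods of order $s$, with perturbations on a bounded interval, we obtain the exact second-order constant; at the usual bandwidth $n^{-1/7}$ this covers $2\le s\le 9$.

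**Keywords:** regression derivative; quantile weights; adaptive estimation; second-order efficiency; score estimation

## 1. Introduction

We observe $n$ independent copies of $(T,Y)$ from the model
$$Y=m(T)+\varepsilon, \tag{1}$$
where $\varepsilon$ is independent of $T$ and has an unknown density $f$. The error need not be symmetric or integrable. We fix the additive constant by $Em(T)=0$, which does not affect the derivative of $m$.

Regression quantiles were introduced by Koenker and Bassett [1]. Zou and Yuan [2] pooled several quantile levels, and Kai et al. [3] localized their method. Zhao and Xiao [4] showed that optimal weights approach the information bound as the number of quantiles grows. Zhou et al. [5], whose paper is our starting point, proposed two weighted estimators of $m'(t_0)$, allowing also for a varying scale, and optimized their asymptotic variances. The optimal variance cannot increase when the quantile grid is refined. Yet in every row of their Tables 2 and 4, the weighted quantile average does worse with 19 quantiles than with 9. Whatever the cause, first-order theory cannot show it. Since the optimal weights are functions of $f$, one is led to ask how much any estimator must lose by having to learn them.

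To first order the answer is nothing. This was foreseen by Stein [6] and proved by Stone [7] and Bickel [8]; see also Schick [9]. Klaassen [10] showed that efficient estimation essentially requires a consistent estimator of the efficient influence function. Linton and Xiao [11] and Young et al. [12] constructed smoothers that adapt to the error law. Feng et al. [13] related asymptotic variance to score matching, and Wang and Gao [14] obtained finite-sample adaptation up to a constant factor. These results do not distinguish between two efficient estimators.

Less is known at second order. Mammen and Park [15] and Linton and Xiao [16] studied the higher-order behavior of particular kernel-based adaptive estimators. Golubev and Härdle [17] and Dalalyan et al. [18] proved second-order minimax theorems in models with Gaussian noise. The closest work is [18]: for the shift of an unknown signal in Gaussian white noise, the second-order term over a Sobolev class is Pinsker's risk [19] for the derivative of the signal. To our knowledge, no such theorem is available for an unknown error density, nor for general classes of nuisance functions.

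We prove, under the conditions of Section 2, that the second-order problem is equivalent to estimating the optimal weights. The equivalence holds for individual risk functions, so it needs no ellipsoid structure and no linearity of the estimators. It rests on a feature of derivatives: they ignore constants.

Section 2 gives the two reductions. Section 3 compares the minimax risks and computes an exact constant. Section 4 contains examples, Section 5 the proofs, and Section 6 the conclusions.

## 2. Methodology

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$, and put
$$\psi=-f'/f,\qquad I=I(f)=\|\psi\|^2,\qquad \psi^*=\psi/I .$$
Fix $L\ge 2$ and $\gamma\in(0,1]$. Let $h\in(0,1]$ be the bandwidth and $N=nh$ the local sample size. We use the following conditions.

- **(C1)** The law of $T$ is known, and its range is divided into cells with probabilities in $[h/L,Lh]$. Each cell $\mathcal C$ carries a linear space of bounded functions $v$, containing the constants, such that $\sup_{\mathcal C}v^2\le L\,E\{v^2(T)\mid T\in\mathcal C\}$. Let $\mathcal V$ be the direct sum of these spaces. A function $z\in\mathcal V$ is given that vanishes outside one cell $\mathcal C_0$ and has $Ez(T)=0$ and $Ez^2(T)=1$.
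- **(C2)** The density $f$ is positive and continuously differentiable on $\mathbb R$, and $|\psi(x+a)-\psi(x)|\le L|a|^\gamma$ for all $x$ and all $|a|\le1$.
- **(C3)** $E|\varepsilon|^{1/L}\le L$.
- **(C4)** $N^{1+\gamma}\ge n^{1+1/L}$.

Let $\mathcal P$ be the class of densities satisfying (C2) and (C3). Each normal, logistic and Student density, including the Cauchy, belongs to it with $\gamma=1$ and a suitable $L$. The regression function ranges over
$$\mathcal M=\{m:\ Em(T)=0,\ \|m\|_\infty\le1,\ \|m-v\|_\infty\le LN^{-1/2}\text{ for some }v\in\mathcal V\}.$$
We write $Z_i=z(T_i)$ and estimate
$$\theta=\theta(m)=E\{z(T)m(T)\}.$$

The main case is the following. The density of $T$ on $[0,1]$ is bounded above and away from zero, the cells are intervals of length $h$, and $\mathcal V$ consists of the piecewise quadratics. Let $m_h'(t_0)$ be the derivative at $t_0$ of the least squares projection of $m$ onto the quadratics on the cell of $t_0$. By the Riesz representation,
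$$m_h'(t_0)=A_h\,\theta(m),\qquad A_h\asymp h^{-3/2},$$
where $z$ satisfies (C1). In particular $Ez(T)=0$, because constants have derivative zero. If $m'''$ is bounded, then $m'_h(t_0)=m'(t_0)+O(h^2)$. Thus $m_h'(t_0)$ plays the role of the centering in the limit theorems of [5], and we study the error around it.

The information bound for $\theta$ is $1/(nI)$. We define the *excess* of an estimator by
$$e_n(\hat\theta,f)=nI\sup_{m\in\mathcal M}E(\hat\theta-\theta)^2-1 .$$

### 2.1. From an Estimator to Weights

Take quantile levels $\tau_1,\dots,\tau_q$, the corresponding error quantiles $c_j$, and weights $\omega_j$ summing to one. The variance factor $J_\omega(q)$ of [5] equals $\|g_\omega\|^2$, where
$$g_\omega(x)=\sum_{j=1}^q\omega_j\frac{\tau_j-1\{x\le c_j\}}{f(c_j)} .$$
Since $\langle g_\omega,\psi\rangle=\sum_j\omega_j=1$, we have
$$I\,J_\omega(q)-1=I\,\|g_\omega-\psi^*\|^2. \tag{2}$$
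Choosing good weights therefore means approximating $\psi^*$.

A *rule based on $k$ errors* is any measurable function $g(x)=g(x;\varepsilon_1,\dots,\varepsilon_k)$. Guided by (2), we define its risk by
$$r(g,f)=I\,E\|g-\psi^*\|^2,$$
where $\varepsilon_1,\dots,\varepsilon_k$ are independent with density $f$.

**Theorem 1.** *Suppose that (C1) holds. For every estimator $\hat\theta$ there is a rule $g$ based on $n-1$ errors such that, for every absolutely continuous density $f$ with $I(f)<\infty$,*
$$e_n(\hat\theta,f)\ \ge\ r(g,f)-\frac{\pi^2L^2}{N\,I(f)}. \tag{3}$$

**Remark 1.** The rule does not depend on $f$. Any estimator that comes close to the information bound has therefore learned the optimal weights to the corresponding accuracy. Recovering an influence function by conditional expectation is an idea of Klaassen [10]. Inequality (3) is a finite-sample version with constant one.

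### 2.2. From Weights to an Estimator

Fix $\alpha\in(0,1/4)$ and $H\ge1$, and put $n_1=\lceil\alpha n\rceil$ and $\lambda=\log^2n$. Let $g$ be any rule based on $k\le(1-3\alpha)n$ errors. It need not be smooth in $x$ or stable in its data. We build a one-step estimator with sample splitting, in the tradition of [8,9].

**Step 1 (normalizing the weights).** Truncate $g$ to $[-\lambda,\lambda]$. From $n_1$ further errors $\varepsilon_j'$, compute the consistent rule $g^0$ of Lemma 1(c) below and
$$\hat\kappa=\frac1{n_1a}\sum_{j=1}^{n_1}\{g(\varepsilon'_j+a)-g(\varepsilon'_j)\},\qquad a=\frac H{\sqrt{n_1}} .$$
Put $\tilde g=g+(1-\hat\kappa)g^0$. This is a rule based on $k+n_1$ errors. The correction approximately enforces $\langle\tilde g,\psi\rangle=1$, the analogue of $\sum_j\omega_j=1$.

**Step 2 (pilots).** Choose disjoint index sets $\mathcal S_1,\mathcal S_2$ of size $n_1$. Using $\mathcal S_j$, compute the least absolute deviation fit $\tilde v_j\in\mathcal V$, breaking ties lexicographically in a fixed basis. Put $\tilde m_j=\tilde v_j-\int\tilde v_j\,dP_T$. If either design matrix is rank deficient, the pilot is undefined and we set $\hat\theta=0$.

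**Step 3 (correction).** Put $j(i)=2$ for $i\in\mathcal S_1$ and $j(i)=1$ otherwise. Divide $\mathcal S_1$, and separately its complement, into folds with sizes in $[\sqrt n,3\sqrt n]$. Let $g_i$ be $\tilde g$ computed from $k+n_1$ residuals $Y_l-\tilde m_{j(i)}(T_l)$. The indices $l$ lie outside $\mathcal S_{j(i)}$ and outside the fold of $i$, and are the same for the whole fold. This is possible for large $n$. Define
$$\tilde\theta=\frac1n\sum_{i=1}^n\Big[\theta(\tilde m_{j(i)})+Z_i\,g_i\{Y_i-\tilde m_{j(i)}(T_i)\}\Big], \tag{4}$$
and let $\hat\theta$ be $\tilde\theta$ truncated to $[-1,1]$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\alpha,H,C_\eta,n_0$, depending only on $\eta,\gamma,L$, with the following property. Suppose that (C1) and (C4) hold and $n\ge n_0$. For every rule $g$ based on at most $(1-\eta)n$ errors, the estimator above satisfies*
$$e_n(\hat\theta,f)\ \le\ (1+\eta)\,r(g,f)+C_\eta N^{-\gamma}\qquad\text{for all }f\in\mathcal P. \tag{5}$$

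**Remark 2.** If $f$ is known, we may take $g=\psi^*$, and the excess is at most $C_\eta N^{-\gamma}$. A minimax excess of larger order is therefore due to not knowing $f$.

## 3. Comparison of Asymptotic Efficiency

For a class $\mathcal F$ of densities, let
$$\mathcal E_n(\mathcal F)=\inf_{\hat\theta}\sup_{f\in\mathcal F}e_n(\hat\theta,f),\qquad R_k(\mathcal F)=\inf_g\sup_{f\in\mathcal F}r(g,f),$$
where the second infimum is over rules based on $k$ errors.

**Corollary 1.** *Under (C1) and (C4), for every nonempty $\mathcal F\subset\mathcal P$, every $\eta\in(0,1)$ and all $n\ge n_0$,*
$$R_{n-1}(\mathcal F)-\frac CN\ \le\ \mathcal E_n(\mathcal F)\ \le\ (1+\eta)R_{\lfloor(1-\eta)n\rfloor}(\mathcal F)+\frac{C_\eta}{N^{\gamma}}. \tag{6}$$
*The constants do not depend on $\mathcal F$. If $R_k(\mathcal F)$ is regularly varying in $k$ and $N^\gamma R_n(\mathcal F)\to\infty$, then $\mathcal E_n(\mathcal F)/R_n(\mathcal F)\to1$.*

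Although the target is local, the cost of learning the weights is governed by the full sample size $n$.

We next evaluate this cost. Let $f_0$ be an infinitely differentiable density satisfying (C3) and (C2) with $\gamma=1$. Fix an integer $s\ge2$ and $\ell,Q>0$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$. Call $w\in H^s(\mathbb R)$ *admissible* if it vanishes outside $[0,\ell]$ and
$$\int\sqrt{f_0}\,w=0,\qquad \|w^{(s)}\|_2^2\le Q,\qquad\|w\|_\infty\le1/\log n .$$
Let $\mathcal F_n=\{f_0+\sqrt{f_0}\,w: w\text{ admissible}\}$. For large $n$ this is a class of densities.

**Theorem 3.** *Suppose that (C1) holds. Assume $hn^{1/5}\to\infty$ if $s=2$, and $hn^{3/(2s+1)}\to\infty$ if $s\ge3$. Then*
$$\mathcal E_n(\mathcal F_n)=\frac{1+o(1)}{3I(f_0)}\,\{(2s+1)Q\}^{\frac3{2s+1}}\left\{\frac{\ell(s-1)}{\pi(s+2)\,n}\right\}^{\frac{2s-2}{2s+1}}. \tag{7}$$

## 4. Examples

### 4.1. Nonparametric Model

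**Example 1.** Take piecewise quadratics and $h\asymp n^{-1/7}$, the order of the optimal bandwidth in [5]. Then $h^3\asymp N^{-1/2}$. For a suitable $L$, the class $\mathcal M$ contains all centered $m$ with $|m|\le1$ and $|m'''|\le1$. Formula (7) applies for $2\le s\le9$. For $s=2$, for instance, the unavoidable relative excess in estimating $m_h'(t_0)$ is of exact order $n^{-2/5}$.

### 4.2. Parametric Models

The proof of Theorem 1 uses only the multiples of $z$ in $\mathcal M$. All our results therefore remain true when $\mathcal M$ is replaced by $\mathcal M\cap\mathcal V$. In this subsection there is one cell and $h=1$, so that (C4) holds for $L\ge1/\gamma$.

**Example 2.** Linear regression with bounded regressors of known law is covered, with $\theta$ a normalized slope. If $T=\pm1$ with equal probabilities and $z(T)=T$, we obtain the two-sample shift problem with random allocation. If $f$ is also symmetric, then $TY=\theta+T\varepsilon$, where $T\varepsilon$ has density $f$ and is independent of $T$. This is the problem of estimating a center of symmetry [6,7]. Inequalities (6) hold in all three cases.

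**Example 3.** Let $\mathcal F$ consist of the mixtures of $N(\xi,1)$ laws with $\xi\in[-1,1]$. Then $\psi(x)=x-E(\xi\mid x)$ is Lipschitz, and the risk of estimating $\psi$ in $L^2(f)$ is the empirical Bayes regret per observation. Polyanskiy and Wu [20, Theorem 1] proved that the minimax value of this regret, with $k$ observations, is at least $ck^{-1}(\log k/\log\log k)^2$. We deduce in Section 5 that, for large $n$,
$$n\,\mathcal E_n(\mathcal F)\ge c(\log n/\log\log n)^2. \tag{8}$$
The left side measures the number of observations lost through adaptation. It is unbounded even for this analytic class.

## 5. Proofs

Except in the proof of Theorem 3, the constants $c,C$ depend only on $\gamma,L$, and further dependence is shown by subscripts. All asymptotic bounds are uniform in $f$, $m$, the design and the rule. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $\operatorname{rms}(X)=(EX^2)^{1/2}$. Condition (C1) gives
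$$\|z\|_\infty^2\le L^2/h,\qquad E|z(T)|\le\sqrt{Lh}, \tag{9}$$
and (C4) gives $N\ge\sqrt n$. We first prove four lemmas under (C1)–(C4).

**Lemma 1.** *The following hold for all $f\in\mathcal P$.*

*(a) We have $Ee^{|\psi(\varepsilon)|}\le2e^L$, and*
$$\Big|\log\frac{f(x-a)}{f(x)}-a\psi(x)\Big|\le L|a|^{1+\gamma}\quad(|a|\le1), \tag{10}$$
$$\|f(\cdot-a)/f-1-a\psi\|\le C|a|^{1+\gamma}\quad(|a|\le1/4). \tag{11}$$

*(b) We have $c\le I\le C$ and $f\le C$. Also $f\ge c$ within distance one of the median.*

*(c) For large $k$ there is a rule $g^0$ based on $k$ errors, with $|g^0|\le C\log k$, such that $\|g^0-\psi^*\|\le\beta_k$ with probability at least $1-2\exp(-2k^{1/3})$. Here $\beta_k\to0$, and neither $g^0$ nor $\beta_k$ depends on $f$.*

**Proof of Lemma 1.** (a) Integrating (C2) gives (10). The ratio $f(\varepsilon\mp1)/f(\varepsilon)$ has mean one, so $Ee^{\pm\psi(\varepsilon)}\le e^L$. Then (11) follows from $|e^y-1-y|\le y^2e^{|y|}$.

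(b) By (10),
$$1\ge e^{-L}f(x)\int_{-1}^1e^{a\psi(x)}da .$$
Thus $f\le C$, and $|\psi(x)|\le C$ wherever $f(x)\ge c$. By (C3), such a point exists in $[-C,C]$. Hence $|\psi(x)|\le C(1+|x|)$, and $\log f$ and $\psi$ are locally bounded and equicontinuous, uniformly over $\mathcal P$. The median is bounded by (C3), which gives the lower bound on $f$.

By the Arzelà–Ascoli theorem, every sequence in $\mathcal P$ has a subsequence along which $f$ and $\psi$ converge locally uniformly. By tightness and Fatou's lemma, the limit is in $\mathcal P$. By (a), the informations converge too. So $\mathcal P$ is compact and $I$ is continuous and positive on it.

(c) This convergence implies convergence in Kolmogorov distance. By compactness the two topologies coincide, and $f\mapsto\psi^*$ is uniformly continuous. Hence there are $B_k\to\infty$, $B_k\le\log k$, with the following property. If two members of $\mathcal P$ are within Kolmogorov distance $3k^{-1/3}$, their functions $\psi^*$ differ by at most $1/B_k$ on $[-B_k,B_k]$.

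From a finite $k^{-1/3}$-net of $\mathcal P$, choose the member $\tilde f$ nearest to the empirical distribution, and put $g^0=\psi^*_{\tilde f}1_{[-B_k,B_k]}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\tilde f$ is within $3k^{-1/3}$ of $f$ with the stated probability. On that event,
$$\|g^0-\psi^*\|\le1/B_k+C\,P(|\varepsilon|>B_k)^{1/4}\to0. \qquad\square$$

**Lemma 2.** *Put $\rho=\operatorname{rms}\|g-\psi^*\|$, $\rho_1=\operatorname{rms}\|\tilde g-\psi^*\|$ and $\rho_2=\operatorname{rms}(\langle\tilde g,\psi\rangle-1)$. For large $n$, we have $|\tilde g|\le n$ and*
$$\rho_1\le(1+C/H)\rho+C_{\alpha,H}n^{-\gamma/2},\qquad \rho_2\le C\rho/H+C_{\alpha,H}n^{-\gamma/2}.$$

**Proof of Lemma 2.** By Lemma 1(a), truncation increases $\rho$ by a negligible amount, so we may assume $|g|\le\lambda$. Then $|\hat\kappa|\le2\lambda\sqrt n$, which gives $|\tilde g|\le n$.

Put $d=g-\psi^*$ and $\kappa=\langle g,\psi\rangle=1+\langle d,\psi\rangle$, and condition on the first $k$ errors. By (11), the bias of $\hat\kappa$ as an estimator of $\kappa$ is at most $Ca^\gamma(1+\|d\|)$.

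By (10), $f(x-a)\le2f(x)$ wherever $|\psi(x)|\le\lambda$. Hence $Ed^2(\varepsilon+a)\le2\|d\|^2$ up to a negligible term. Together with (C2), this bounds the variance of $\hat\kappa$ by $CH^{-2}(a^{2\gamma}+\|d\|^2)$. Therefore, for large $n$,
$$\operatorname{rms}(\hat\kappa-\kappa)\le C\rho/H+C_{\alpha,H}n^{-\gamma/2}. \tag{12}$$

Now write
$$\tilde g-\psi^*=\{d-(\kappa-1)\psi^*\}+\zeta,\qquad \zeta=(1-\kappa)(g^0-\psi^*)+(\kappa-\hat\kappa)g^0 .$$
The term in braces is the projection of $d$ onto the orthogonal complement of $\psi$. Thus
$$\|\tilde g-\psi^*\|\le\|d\|+\|\zeta\|,\qquad|\langle\tilde g,\psi\rangle-1|\le C\|\zeta\|.$$
By Lemma 1(c), $\|\zeta\|\le o(1)\|d\|+C|\hat\kappa-\kappa|$ outside an event of negligible probability, and always $\|\zeta\|\le Cn$. Apply (12). $\square$

**Lemma 3.** *For $j=1,2$, put $\Delta_j=m-\tilde m_j$ and $u_j=\sqrt N\sup_{\mathcal C_0}|\Delta_j|$. Let $\mathcal A_j$ be the event that the pilot is defined and $\|\Delta_j\|_\infty\le N^{-1/2}\log n$. Then $P(\mathcal A_j^c)$ is negligible and $E(u_j^41_{\mathcal A_j})\le C_\alpha$.*

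**Proof of Lemma 3.** Let $\mu$ be the median of $f$, and choose $v\in\mathcal V$ with $\|m-v\|_\infty\le LN^{-1/2}$. Fix a cell $\mathcal C$, and let $X(t)$ be a basis of its space that is orthonormal under the conditional law of $T$. By (C1), $|X(t)|^2\le L$.

Except with probability $e^{-c\alpha N}$, the cell contains $k'\ge c\alpha N$ observations from $\mathcal S_j$. Condition on $k'$, and consider the convex function
$$M(b)=\frac1{k'}\sum_i\big\{|Y_i-\mu-v(T_i)-b^{\mathsf T}X(T_i)|-|Y_i-\mu-v(T_i)|\big\}.$$
By Lemma 1(b), $E|\varepsilon-\mu-a|-E|\varepsilon-\mu|$, interpreted as the expectation of the difference, lies between $ca^2$ and $Ca^2$ for $|a|\le1$. Hence $EM(b)\ge ct^2$ whenever $|b|=t\in[CN^{-1/2},c]$.

By symmetrization and contraction, $\sup_{|b|=t}|M(b)-EM(b)|$ has mean at most $Ct/\sqrt{k'}$. Changing one observation changes it by at most $Ct/k'$. McDiarmid's inequality shows that $M>0$ on the sphere $|b|=t$, except with probability $Ce^{-ck't^2}$. In that case all minimizers lie inside the sphere, because $M(0)=0$. In particular, the design on the cell has full rank.

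Put $x_{\mathcal C}=\sqrt N\sup_{\mathcal C}|\tilde v_j-m-\mu|$, with $x_{\mathcal C}=\infty$ if the rank is deficient. We have shown that
$$P(x_{\mathcal C}>x)\le C_\alpha e^{-c_\alpha x^2},\qquad 0\le x\le\log n .$$
Since $Em(T)=0$, on $\mathcal C$ we have $\sqrt N|\Delta_j|\le x_{\mathcal C}+\sum_{\mathcal C'}P(T\in\mathcal C')x_{\mathcal C'}$. There are at most $Ln$ cells, so $\max_{\mathcal C}x_{\mathcal C}\le\frac12\log n$ except with negligible probability. This gives the first claim, and Minkowski's inequality gives the second. $\square$

The next lemma is the main step. It allows an arbitrary rule to be applied to residuals in place of errors, without losing a constant factor.

**Lemma 4.** *Let $\Delta$ be a fixed function with $E\Delta(T)=0$ and $\|\Delta\|_\infty\le N^{-1/2}\log n$, and put $u=\sqrt N\sup_{\mathcal C_0}|\Delta|$. For at most $n$ independent observations, let $\tilde\varepsilon_i=\varepsilon_i+\Delta(T_i)$. Let $\mathcal S$ be a union of disjoint folds, each of size at least $\sqrt n$. On each fold, let $g_i$ be $\tilde g$ computed from a fixed set of the $\tilde\varepsilon_l$ outside that fold. Then*
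$$\Xi=|\mathcal S|^{-1/2}\sum_{i\in\mathcal S}\{Z_ig_i(\tilde\varepsilon_i)-\theta(\Delta)-Z_i\psi^*(\varepsilon_i)\}$$
*satisfies*
$$\operatorname{rms}(\Xi)\le\{1+o(1)\}\rho_1+Cu\rho_2+C(1+u)^2N^{-\gamma/2}.$$

**Proof of Lemma 4.** Put $D_i=g_i(\tilde\varepsilon_i)-\psi^*(\tilde\varepsilon_i)$, and write $\Xi=\Xi'+\Xi''$ with $\Xi''=|\mathcal S|^{-1/2}\sum_{\mathcal S}Z_iD_i$.

*Step 1: the term $\Xi'$.* Its summands $Z_i\{\psi^*(\tilde\varepsilon_i)-\psi^*(\varepsilon_i)\}-\theta(\Delta)$ are independent. By (C2), their variance is at most $C(u^2/N)^\gamma$. By (11), $E\psi^*(\varepsilon+a)=a+O(|a|^{1+\gamma})$. So by (9), their mean is at most $C\sqrt h\,(u/\sqrt N)^{1+\gamma}$ in absolute value. Hence $\operatorname{rms}(\Xi')\le C(1+u)^2N^{-\gamma/2}$.

*Step 2: the law of the residuals.* Put $\delta=N^{-(1+\gamma)/2}\log^6n$. By (C4), $n\delta^2\le n^{-1/L}\log^{12}n$. The density of $(T,\tilde\varepsilon)$ with respect to $P_T\otimes f$ is $f(y-\Delta(t))/f(y)$. By (10), it equals $1+\Delta(t)\psi(y)+O(\delta)$ on the set $\mathcal B=\{y:|\psi(y)|\le\lambda\}$.

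Let $\Lambda f$ be the density of $\tilde\varepsilon$. Both $\Delta(T)$ and $Z=z(T)$ have mean zero. Therefore, uniformly in $y\in\mathcal B$,
$$\begin{gathered}\Lambda(y)=1+O(\delta),\qquad E(Z\mid\tilde\varepsilon=y)=\theta(\Delta)\psi(y)+O(\delta),\\ E(Z^2\mid\tilde\varepsilon=y)=1+o(1).\end{gathered} \tag{13}$$

Let $G$ be the event that all $\tilde\varepsilon_i$ lie in $\mathcal B$ and $\sum_i\log\Lambda(\tilde\varepsilon_i)\le1/\log n$. The first requirement fails with negligible probability, by (C2) and Lemma 1(a). For the second, the variables $(\Lambda-1)1_{\mathcal B}(\tilde\varepsilon_i)$ are bounded by $C\delta$, and their mean is
$$\int_{\mathcal B}(\Lambda-1)^2f+\int_{\mathcal B}(\Lambda-1)f\le C\delta^2+\int_{\mathcal B^c}f .$$
Hoeffding's inequality and $\log\Lambda\le\Lambda-1$ now show that $P(G^c)$ is negligible. Since $|\tilde g|\le n$, the fourth moment of $\Xi''$ is polynomially bounded. Hence $E(\Xi''^21_{G^c})$ is negligible too.

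*Step 3: conditioning on the residuals.* Given all the $\tilde\varepsilon_i$, the $D_i$ are constants and the $Z_i$ are independent. Put
$$V=|\mathcal S|^{-1}\sum_{\mathcal S}D_i^2,\qquad K=|\mathcal S|^{-1}\sum_{\mathcal S}\psi(\tilde\varepsilon_i)D_i .$$
On $G$, by (13), the conditional variance of $\Xi''$ is at most $\{1+o(1)\}V$. Its conditional mean is at most $\sqrt n|\theta(\Delta)||K|+C\sqrt{n\delta^2V}$ in absolute value. By (9), $\sqrt n|\theta(\Delta)|\le Cu$.

Let $E_0$ denote expectation when the $\tilde\varepsilon_i$ are independent with density $f$. Their true law has density at most $e^{1/\log n}$ with respect to this one on $G$. Thus
$$E(\Xi''^21_G)\le\{1+o(1)\}E_0V+Cu^2E_0K^2 .$$

Clearly $E_0V=\rho_1^2$. Under $E_0$, given $g_i$, the average of $\psi(\tilde\varepsilon_i)D_i$ over one fold has mean $\langle g_i,\psi\rangle-1$. Its variance is at most $n^{-1/2}\lambda^2\|g_i-\psi^*\|^2$ plus a negligible term. By Jensen's inequality over the folds,
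$$E_0K^2\le\rho_2^2+n^{-1/2}\lambda^2\rho_1^2$$
up to a negligible term. Since $u^2\lambda^2n^{-1/2}\to0$, the lemma follows. $\square$

**Proof of Theorem 1.** Since $|\theta|\le1$, we may assume $|\hat\theta|\le1$. Put $b=\sqrt h/L$. Let $m=\vartheta z$, where $\vartheta$ has density $p(\vartheta)=b^{-1}\cos^2(\pi\vartheta/2b)$ on $[-b,b]$. Then $m\in\mathcal M$ by (9), and $\theta(m)=\vartheta$. Put
$$W=\hat\theta-\vartheta,\qquad S=\sum_iZ_i\psi(\varepsilon_i)+p'(\vartheta)/p(\vartheta).$$
The variable $S$ is the derivative in $\vartheta$ of the joint log density. Integration by parts, as in the van Trees inequality [21], gives $E(WS)=1$. Also $ES^2=nI+\pi^2/b^2$. Hence
$$\frac In\,E(nW-S/I)^2=nI\,EW^2-1+\frac{\pi^2}{nb^2I}\le e_n(\hat\theta,f)+\frac{\pi^2L^2}{NI}. \tag{14}$$

Define $G_i(\varepsilon_1,\dots,\varepsilon_n)=nE(Z_iW\mid\varepsilon_1,\dots,\varepsilon_n)$. This is an integral over $\vartheta$ and the covariates, so the function $G_i$ does not depend on $f$.

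Given the errors, $Z_1,\dots,Z_n$ are orthonormal, and $Z_iS$ has conditional mean $\psi(\varepsilon_i)$. Bessel's inequality gives
$$E(nW-S/I)^2\ge\sum_{i=1}^nE\{G_i-\psi^*(\varepsilon_i)\}^2 .$$
Let
$$g(x;y_1,\dots,y_{n-1})=\frac1n\sum_{i=1}^nG_i(y_1,\dots,y_{i-1},x,y_i,\dots,y_{n-1}).$$
By Jensen's inequality, the preceding sum is at least $n\,r(g,f)/I$. Combine this with (14). $\square$

**Proof of Theorem 2.** Let $U=n^{-1}\sum_iZ_i\psi^*(\varepsilon_i)$, so that $EU^2=1/(nI)$. Put $\mathcal A=\mathcal A_1\cap\mathcal A_2$.

*Step 1: linear approximation.* By (4),
$$\sqrt n(\tilde\theta-\theta-U)=\sqrt{1-n_1/n}\;\Xi_1+\sqrt{n_1/n}\;\Xi_2 .$$
Here $\Xi_j$ is the sum of Lemma 4 with $\Delta=\Delta_j$, taken over the indices with $j(i)=j$. Conditionally on the observations in $\mathcal S_j$, Lemma 4 applies to $\Xi_j$ on $\mathcal A_j$. We integrate using Lemma 3, and then apply Minkowski's inequality and Lemma 2:
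$$\operatorname{rms}\{\sqrt n(\tilde\theta-\theta-U)1_{\mathcal A}\}\le(1+2\sqrt\alpha)\{1+C_\alpha/H+o(1)\}\rho+C_{\alpha,H}N^{-\gamma/2}.$$
Choose $\alpha\le\eta/3$ small, and then $H$ large. Since $I\rho^2=r(g,f)$, for large $n$ we obtain
$$nI\,E\{(\tilde\theta-\theta-U)^21_{\mathcal A}\}\le(1+\eta)r(g,f)+C_\eta N^{-\gamma}. \tag{15}$$

*Step 2: the cross term.* If both pilots are defined, let $W$ be $\tilde\theta-\theta$ truncated to $[-2,2]$. Otherwise put $W=2$. Which case occurs depends only on the covariates, and always $|\hat\theta-\theta|\le|W|$.

Replace every $\varepsilon_i$ by $\varepsilon_i+aZ_i$. This adds $az$ to both pilots, leaves all residuals unchanged, and adds $a$ to $\tilde\theta$. So $EW$ changes by at most $|a|$. Since $W$ is bounded and the shifts of $f$ are differentiable in $L^1$, differentiation at $a=0$ gives
$$E\Big\{W\sum_iZ_i\psi(\varepsilon_i)\Big\}\le1 .$$
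This says that $E(WU)\le EU^2$. Consequently,
$$E(\hat\theta-\theta)^2\le EW^2\le\frac1{nI}+E(W-U)^2. \tag{16}$$

On $\mathcal A\cap\{|U|\le2\}$ we have $|W-U|\le|\tilde\theta-\theta-U|$. By (9) and Rosenthal's inequality, $E|U|^A\le C_An^{-A/2}$ for every $A\ge2$. Together with Lemma 3, this shows that the complementary event contributes a negligible amount to (16). Now (15) gives (5). $\square$

**Proof of Corollary 1.** Inequalities (6) follow from Theorems 1 and 2 and Lemma 1(b). Under regular variation, $R_{\lfloor(1-\eta)n\rfloor}/R_n$ tends to a fixed power of $1-\eta$. Also $R_{n-1}\ge R_n$. Divide (6) by $R_n$, let $n\to\infty$, and then let $\eta\to0$. $\square$

**Proof of Theorem 3.** Constants may now depend on $f_0,s,\ell,Q$. Put $I_0=I(f_0)$. By Sobolev embedding, $\mathcal F_n\subset\mathcal P$ for large $n$ and a suitable $L$, with $\gamma=1/2$ if $s=2$ and $\gamma=1$ otherwise. The bandwidth assumption says that $N^{-\gamma}=o(n^{-(2s-2)/(2s+1)})$, and it implies (C4) for $L\ge7$.

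For $k\asymp n$, define
$$b=\frac{\ell(s-1)}{\pi(s+2)},\qquad\Omega^{2s+1}=\frac{(2s+1)Qk}b,\qquad P_k=\frac{b\,\Omega^3}{3k}.$$
The right side of (7) is $\{1+o(1)\}P_n/I_0$. By (6), it suffices to show that $I_0R_k(\mathcal F_n)/P_k\to1$. After a linearization, we follow Pinsker's method [19].

*Step 1: linearization.* Let $w_1,w_2$ be admissible, and put $d=w_1-w_2$. The corresponding densities satisfy $f_i/f_0\to1$ uniformly, and their derivatives are bounded on $[0,\ell]$. Hence, pointwise,
$$\sqrt{f_0}\,(\psi_1-\psi_2)=-\{1+o(1)\}d'+O(|d|).$$
Along the segment from $f_2$ to $f_1$, integration by parts shows that the derivative of $I$ is $\int(2\psi'-\psi^2)\sqrt{f_0}\,d$. Since $\psi'$ is bounded in $L^2[0,\ell]$, we get $|I(f_1)-I(f_2)|\le C\|d\|_2$. In particular, $I(f)\to I_0$ uniformly on $\mathcal F_n$. It follows that
$$\|I_0\sqrt{f_0}\,(\psi_1^*-\psi_2^*)+d'\|_2\le o(1)\|d'\|_2+C\|d\|_2, \tag{17}$$
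$$I_0\,r(g,f)=\{1+o(1)\}\,E\|I_0\sqrt{f_0}\,(g-\psi^*)\|_2^2. \tag{18}$$

*Step 2: upper bound.* Let $\phi_j$ be the real trigonometric basis of $L^2[0,\ell]$, with frequencies $\nu_j=0,2\pi/\ell,2\pi/\ell,4\pi/\ell,\dots$. Extend these functions and their derivatives by zero. The statistic
$$\hat w_j=\frac1k\sum_{i=1}^k\frac{\phi_j(\varepsilon_i)}{\sqrt{f_0(\varepsilon_i)}}-\int\phi_j\sqrt{f_0}$$
is unbiased for $\int w\phi_j$ and has variance at most $\{1+o(1)\}/k$. For $\hat w=\sum_j\{1-(\nu_j/\Omega)^{s-1}\}_+\hat w_j\phi_j$, we obtain
$$E\|\hat w'-w'\|_2^2\le Q\Omega^{2-2s}+\{1+o(1)\}\frac{\ell\Omega^3}{\pi k}\int_0^1x^2(1-x^{s-1})^2dx=\{1+o(1)\}P_k .$$

Let $\tilde w$ be the $L^2$ projection of $\sum_{\nu_j\le\Omega}\hat w_j\phi_j$ onto the closed convex set of admissible functions, and let $\tilde f$ be the corresponding density. Then $E\|\tilde w-w\|_2^2\le C\Omega/k=o(P_k)$, and
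$$E\|\tilde w'-w'\|_2^2\le\Omega^2E\|\tilde w-w\|_2^2+4Q\Omega^{2-2s}=O(P_k).$$
Take $g=\psi^*_{\tilde f}-(\hat w'-\tilde w')/(I_0\sqrt{f_0})$. By (17) and (18), $I_0r(g,f)\le\{1+o(1)\}P_k$ uniformly on $\mathcal F_n$.

*Step 3: a prior.* Fix $t\in(0,1/4)$, on which constants may also depend. Let $J=[t\ell,(1-t)\ell]$, of length $\ell'$, and take a smooth $\chi$ with $1_J\le\chi\le1_{[0,\ell]}$. Redefine
$$\nu_j=\pi j/\ell',\qquad\phi_j(x)=\sqrt{2/\ell'}\cos\{\nu_j(x-t\ell)\},$$
and keep only the indices with $t\Omega\le\nu_j<\Omega$. Put $\varphi_j=\chi(\phi_j-a_j)$, with the constant $a_j$ chosen so that $\int\sqrt{f_0}\varphi_j=0$.

For each $i$, the functions $\phi_j^{(i)}/\nu_j^i$ are orthonormal on $J$ and on each adjacent interval of the same length. These three intervals cover $[0,\ell]$. Bessel's inequality gives $\sum a_j^2\le C$. Leibniz's rule and the Riemann–Lebesgue lemma then give, for $0\le i\le s$,
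$$\Big\|\sum_jy_j\varphi_j^{(i)}\Big\|_2^2\le C\Omega^{2i}\sum_jy_j^2,\qquad\|\varphi_j^{(i)}\|_2^2\le\{\ell/\ell'+o(1)\}\nu_j^{2i}. \tag{19}$$

Let the $\xi_j$ be independent with a common smooth, compactly supported density having mean zero, variance at most $1-t$, and Fisher information at most $1+2t$. A smoothly truncated normal density will do. Put
$$\sigma_j^2=k^{-1}\{(\Omega/\nu_j)^{s-1}-1\},\qquad y_j=\sigma_j\xi_j,\qquad w=\sum_jy_j\varphi_j .$$
Always $\|w\|_\infty\le C\Omega/\sqrt k=o(1/\log n)$, $\|w\|_2^2=o(P_k)$ and $\|w'\|_2^2=O(P_k)$.

By (19) and the definition of $\Omega$, we have $E\|w^{(s)}\|_2^2\le\{1-t+o(1)\}Q$. Moreover, $\|w^{(s)}\|_2^2$ is a nonnegative quadratic form in the $\xi_j$ with bounded trace and operator norm $O(1/\Omega)$. Its variance therefore tends to zero. Thus $w$ is admissible with probability tending to one.

*Step 4: lower bound.* Given a rule $g$, put $\hat d=I_0\sqrt{f_0}(\psi_0^*-g)$. By (17) with $w_2=0$, and by (18), every admissible $w$ in the support of the prior satisfies
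$$\operatorname{rms}\|\hat d-w'\|_2\le\{1+o(1)\}\sqrt{I_0r(g,f)}+o(\sqrt{P_k}). \tag{20}$$

Let $\hat y_j$ be $\nu_j^{-2}\int_J\hat d\phi_j'$, truncated to the range of $y_j$. Since $w'=\sum y_j\phi_j'$ on $J$, the loss $\sum\nu_j^2(\hat y_j-y_j)^2$ is at most $\|\hat d-w'\|_2^2$. It is also always $O(P_k)$. Inadmissible $w$ therefore contribute $o(P_k)$ to its Bayes risk.

The Fisher information of the sample for $y_j$ is $k\int f_0\varphi_j^2/f\le k\{\ell/\ell'+o(1)\}$. The van Trees inequality [21] bounds the Bayes mean squared error below by the reciprocal of the sum of the expected and prior informations. Thus
$$E(\hat y_j-y_j)^2\ge\frac{1-2t-o(1)}{k+\sigma_j^{-2}}=\frac{1-2t-o(1)}k\{1-(\nu_j/\Omega)^{s-1}\}.$$
Summing gives a Bayes risk of at least
$$\{(1-2t)^2-o(1)\}\frac{\ell\Omega^3}{\pi k}\int_t^1x^2(1-x^{s-1})\,dx .$$
Its ratio to $P_k$ tends to one as $n\to\infty$ and then $t\to0$. Together with (20), this completes the proof. $\square$

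**Proof of (8).** Let $g$ be a rule based on $k$ errors. Let $\hat J$ be the root mean square of its values at $k$ further errors, truncated to an interval $[c,C]$ containing $I^{-1/2}$ for every $f\in\mathcal P$. The triangle inequality and Lemma 1(a) give
$$E(\hat J-I^{-1/2})^2\le C\{r(g,f)+1/k\}.$$
Hence $E\|g/\hat J^2-\psi\|^2\le C\{r(g,f)+1/k\}$. The cited bound, applied with $2k$ observations, gives $kR_k(\mathcal F)\ge c(\log k/\log\log k)^2$ for large $k$. Now use the first inequality in (6). $\square$

## 6. Conclusions

Under (C1)–(C4), the excess over the information bound and the risk of learning the optimal weights determine each other. The correspondence is exact up to factors arbitrarily close to one in the risk and the sample size, and up to a term of order $(nh)^{-\gamma}$. Because it holds density by density, lower bounds, minimax constants and adaptive risk bounds for $\psi^*$ carry over to derivative estimation. Theorem 3 gives one exact constant obtained in this way.

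The results concern a constant error scale and a known design law. In the nonparametric case they concern the smoothed derivative $m'_h(t_0)$ over the class $\mathcal M$. They do not give a second-order minimax theorem for $m'(t_0)$ over a Hölder ball. That problem, and the varying scale allowed in [5], are not settled here.
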